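\documentclass[a4paper,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\amp}{\mathsf{A}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}[1]{\operatorname{I}\{#1\}}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{One Telescoping Sum Shows That a Reliable Bit Needs Half a
  Photon on the Poisson Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Asoodeh, Lapidoth, and Wang showed that the least average energy for
  sending one equiprobable bit reliably over the continuous-time
  Poisson channel with noiseless feedback is half a photon, provided
  that the peak power is unconstrained or the dark current is zero. We
  give a simpler proof, which keeps their coding scheme and replaces
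  their converse. Without dark current the converse becomes Markov's
  inequality. One telescoping sum extends it to every dark current,
  directly from the definition of the channel. The same argument
  applies to $\MM$ equiprobable messages.
\end{abstract}

\section{Introduction}

On the Poisson channel, a transmitter chooses a nonnegative light
intensity and a detector registers counts. The counting rate is the
chosen intensity plus a constant $\lambda_{0} \geq 0$, the \emph{dark
current}. We represent the output over a transmission interval
$(0,\TT]$ by the finite set $Y \subset (0,\TT]$ of count times.

The message $D$ is uniform on $\{0,1\}$, and feedback lets the input
depend on past counts. We use the model of \cite{ALW}, which follows
\cite{Lap93} and \cite[Chapter~II]{Bremaud}. Conditional on $D=d$, the
output is adapted to a history $\mathcal{F}_{t}$, the input
$X_{d}(t) \geq 0$ is $\mathcal{F}_{t}$-progressive with integrable
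paths, and $Y$ has $\mathcal{F}_{t}$-intensity $X_{d}(t)+\lambda_{0}$.
By definition, this means that
\begin{equation}
  \label{eq:intensity}
  \E_{d}\biggl[\sum_{t \in Y} C(t)\biggr]
  = \E_{d}\biggl[\int_{0}^{\TT} C(t)
    \bigl(X_{d}(t)+\lambda_{0}\bigr) \dd t\biggr]
\end{equation}
for every nonnegative $\mathcal{F}_{t}$-predictable process $C$, where
$\E_{d}$ is expectation given $D=d$. The only predictable processes we
need are measurable functions of $t$ and of the counts strictly
before~$t$.

The energy of message $d$, measured in photons, and the average energy
are
\begin{equation}
  \En_{d} = \E_{d}\biggl[\int_{0}^{\TT} X_{d}(t) \dd t\biggr],
  \qquad
  \bar{\En} = \frac{\En_{0}+\En_{1}}{2}.
\end{equation}
Only schemes of finite energy concern us. Taking $C=1$
in~\eqref{eq:intensity} shows that the number of counts has mean
\begin{equation}
  \label{eq:mean}
  \E_{d}\bigl[\,|Y|\,\bigr] = \En_{d} + \lambda_{0}\TT < \infty,
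\end{equation}
so by linearity \eqref{eq:intensity} also holds for bounded predictable
$C$ of either sign. A \emph{peak-power constraint} is the requirement
$X_{d}(t) \leq \amp$.

A decoder is a measurable map $g$ from finite subsets of $(0,\TT]$ to
messages, and its probability of error is $\Pe = \Pr[g(Y) \neq D]$. Let
$\En_{\min}$ be the least $\En$ for which schemes with
$\bar{\En} \leq \En$, of any finite duration, achieve arbitrarily
small~$\Pe$. (Demanding $\bar{\En} = \En$ changes nothing: unused
energy can be spent in an extra interval that the decoder ignores.)

\section{Main Result}

We give a new proof of the following theorem.

\begin{theorem}[Asoodeh, Lapidoth, and Wang \cite{ALW}]
  \label{thm:main}
  On the Poisson channel with feedback and unconstrained peak power,
  \begin{equation}
    \En_{\min} = \frac{1}{2}
  \end{equation}
  for every $\lambda_{0} \geq 0$. For $\lambda_{0}=0$, the same holds
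  under every peak-power constraint $\amp > 0$.
\end{theorem}

\section{Coding Scheme}

The scheme is that of \cite{ALW}. With $T_{1}$ the time of the first
count, let
\begin{equation*}
  X_{0}(t) = 0, \quad X_{1}(t) = \amp \I{t \leq T_{1}}, \quad
  g(Y) = \I{Y \neq \emptyset},
\end{equation*}
where $\I{\cdot}$ is the indicator. Given $D=1$, the wait for the first
count is exponential with rate $\amp+\lambda_{0}$, so
$\En_{1} \leq \amp/(\amp+\lambda_{0}) \leq 1$ and the decoder errs with
probability at most $e^{-\amp\TT}$. Given $D=0$, no energy is spent and
the decoder errs with probability at most $\lambda_{0}\TT$. Thus
\begin{equation}
  \bar{\En} \leq \frac{1}{2}, \qquad
  \Pe \leq \frac{1}{2}\bigl(\lambda_{0}\TT + e^{-\amp\TT}\bigr).
\end{equation}
If the peak power is unconstrained, take $\TT = \amp^{-1/2}$ and let
$\amp \to \infty$. If $\lambda_{0}=0$, keep $\amp>0$ fixed and let
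$\TT \to \infty$. In both cases $\Pe \to 0$.

\section{Converse}
\label{sec:converse}

Consider any scheme. Let $Z$ be a Poisson process of rate $\lambda_{0}$
on $(0,\TT]$, independent of everything else; it is what a detector
would see in the dark. We show that energy $\En_{d}$ raises the
probability of the guess $d$ by at most $\En_{d}$:
\begin{equation}
  \label{eq:key}
  \Pr[g(Y)=d \mid D=d] \leq \Pr[g(Z)=d] + \En_{d}.
\end{equation}
The probabilities on the right sum to one, so averaging over $d$ gives
\begin{equation}
  \label{eq:converse}
  1 - \Pe \leq \frac{1}{2} + \bar{\En},
\end{equation}
and hence $\En_{\min} \geq 1/2$.

To prove \eqref{eq:key}, fix $d$ and put $f(\cdot) = \I{g(\cdot)=d}$.
If $\lambda_{0}=0$, then $Z=\emptyset$, and by \eqref{eq:mean} it is
enough to take expectations in
\begin{equation}
  \label{eq:markov}
  f(Y) - f(\emptyset) \leq |Y|.
\end{equation}

For general $\lambda_{0}$, turn $Z$ into $Y$ by sweeping from left to
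right, deleting the points of $Z$ and inserting those of $Y$. When the
sweep reaches $t$, the points other than $t$ form the set
\begin{equation*}
  V_{t} = \{s \in Y : s<t\} \cup \{s \in Z : s>t\}.
\end{equation*}
Inserting $t$ therefore changes $f$ by
\begin{equation*}
  C(t) = f\bigl(V_{t} \cup \{t\}\bigr) - f(V_{t}) \in \{-1,0,1\},
\end{equation*}
and deleting $t$ changes it by $-C(t)$. The finitely many changes add
up to
\begin{equation}
  \label{eq:telescope}
  f(Y) - f(Z) = \sum_{t \in Y} C(t) - \sum_{t \in Z} C(t).
\end{equation}

By independence, we may compute the mean of each sum with the other
process held fixed. With $Z$ fixed, $C(t)$ depends only on $t$ and on
the points of $Y$ strictly before $t$, so \eqref{eq:intensity} gives
the mean of the first sum. With $Y$ fixed, $C(t)$ depends only on $t$
and on the points of $Z$ strictly after $t$, so it is predictable in
reversed time. Read backwards, $Z$ is still a Poisson process of
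intensity $\lambda_{0}$, so \eqref{eq:intensity} with zero input gives
\begin{equation}
  \label{eq:dark}
  \E_{d}\biggl[\sum_{t \in Z} C(t)\biggr]
  = \E_{d}\biggl[\int_{0}^{\TT} C(t)\, \lambda_{0} \dd t\biggr].
\end{equation}
On subtracting, the dark current cancels:
\begin{equation*}
  \E_{d}\bigl[f(Y) - f(Z)\bigr]
  = \E_{d}\biggl[\int_{0}^{\TT} C(t) X_{d}(t) \dd t\biggr]
  \leq \En_{d}.
\end{equation*}
This is \eqref{eq:key}, and Theorem~\ref{thm:main} is proved.
\hfill$\square$

\section{Sending $\log_{2} \MM$ Bits}

Now let $D$ be uniform on $\{0,\ldots,\MM-1\}$, where $\MM \geq 2$, and
let $\bar{\En}$ be the average of the $\MM$ energies. The proof
of~\eqref{eq:key} did not use the number of messages. Averaging it over
$d$ shows that every scheme satisfies
\begin{equation}
  \label{eq:M}
  \Pe + \bar{\En} \geq \frac{\MM-1}{\MM}.
\end{equation}

The pulse-position scheme of \cite{ALW} shows that \eqref{eq:M} is
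tight. Fix $a>0$ and use $\MM-1$ consecutive slots of length $a/\amp$.
Message $0$ is silence. Message $d \geq 1$ uses power $\amp$ from the
start of slot $d$ until that slot has produced a count or has ended.
The decoder names the slot of the first count, or $0$ if there is none.
A nonzero message costs at most
\begin{equation*}
  \int_{0}^{a/\amp} \amp e^{-\amp s} \dd s = 1-e^{-a},
\end{equation*}
and its slot stays empty with probability at most $e^{-a}$. Any other
error requires a count while the input is zero. Hence
\begin{equation*}
  \bar{\En} \leq \frac{\MM-1}{\MM}\bigl(1-e^{-a}\bigr), \qquad
  \Pe \leq \frac{\MM-1}{\MM}\, e^{-a} + \lambda_{0}\TT,
\end{equation*}
where $\TT = (\MM-1)a/\amp$. The last term is zero if $\lambda_{0}=0$,
and otherwise it tends to zero as $\amp \to \infty$.

Suppose, then, that the peak power is unconstrained or that
$\lambda_{0}=0$. Varying $a$ shows that, for $0 < \En \leq (\MM-1)/\MM$,
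the infimum of $\Pe$ subject to $\bar{\En} \leq \En$ is exactly
$(\MM-1)/\MM - \En$. In particular, the least energy for reliable
transmission is $(\MM-1)/\MM$, as found in \cite{ALW}.

\section{Discussion}

Theorem~\ref{thm:main} and both coding schemes are due to Asoodeh,
Lapidoth, and Wang \cite{ALW}; see also \cite{Asoodeh}. The converse in
\cite{ALW} begins by stating, without proof, that one may assume
$\lambda_{0}=0$. It then modifies the scheme three times: one message
is made silent, the decoder is replaced by a test for the presence of a
count, and transmission is stopped at the first count. The energy of
the resulting scheme is computed by a stopping-time argument. For $\MM$
messages a genie is added.

Here the scheme is never modified. The pointwise
inequality~\eqref{eq:markov}, averaged over the messages, replaces the
three modifications, the stopping time, and the genie. The rest of
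Section~\ref{sec:converse} replaces the reduction to $\lambda_{0}=0$.
With feedback that reduction needs an argument of its own: if the
receiver adds artificial dark counts, then the encoder must react to
them too, and the simulated system must be shown to have the original
law. Identity~\eqref{eq:telescope} needs no such construction, because
$Z$ is independent of the system.

Inequality \eqref{eq:key} itself is not new to probability theory. It
is an instance of the bounds on the total variation distance between
point processes in terms of their compensators, due to Brown
\cite{Brown} and to Kabanov, Liptser, and Shiryaev \cite{KLS}. Flint
and Torrisi \cite{FT} bound this distance by means of a Clark--Ocone
formula, and the average of our $C(t)$ over $Z$ is the integrand of the
Poisson Clark--Ocone formula \cite{LP}, evaluated at $Y$. None of these
results is used above: the finite sum \eqref{eq:telescope} requires no
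discretization, change of measure, or martingale representation.

The sweep is a continuous-time form of Lindeberg's replacement method
\cite{Lindeberg}, and \eqref{eq:dark} is also a special case of Mecke's
formula \cite{Mecke}. Running the decoder on an output that does not
depend on the message is a standard way to prove converses; see, for
example, \cite{PPV}. On the Poisson channel, the output of a detector
in the dark is the choice that gives the exact answer.

\end{document}
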